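# Side-constrained k-means: tight smoothed bounds for arbitrary assignment constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The k-means algorithm can accommodate any side constraints on the assignment of points to $k$ nonempty clusters, provided that each assignment step is solved exactly, for example as a mixed-integer linear program. We determine how many iterations it can take when $n$ points in the unit ball of $\mathbb R^m$ receive independent Gaussian perturbations of standard deviation $\sigma\le1$. The constraints are fixed before the perturbation, and the starting clustering may be chosen after it. With $N=nm/\sigma$, we prove that the expected number of iterations is at most $N^{O(1)}\exp(O(\sqrt{k\log k\log N}))$, whatever the constraints. For $k\log k\ge\log n$ and $k,m\le n^{1/60}$ we prove a lower bound of $\exp(\Omega(\sqrt{k\log k\log n}))$, using polynomially many linear constraints. Hence, for $k,m\le n^{1/60}$ and polynomially bounded $1/\sigma$, the expected number of iterations is polynomial under all assignment constraints if and only if $k=O(\log n/\log\log n)$.

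**Keywords** k-means, side constraints, smoothed analysis, isolation lemma, random projections.

## 1 Introduction

Applications of clustering often impose rules on the answer. Some points must be kept apart, clusters have capacities, or one decision excludes another. Each new rule threatens to require a new algorithm and a new analysis, so it is natural to study all such rules together.

> Side-constrained Minimum Sum-of-Squares Clustering (MSSC). Given points $P=(p_1,\dots,p_n)$ in $\mathbb R^m$ and a nonempty set $\mathcal F$ of surjective maps $x:[n]\to[k]$, called feasible assignments, minimize
> $$c_P(x,y)=\sum_{i\le n}\|p_i-y_{x(i)}\|^2 \tag{1}$$
> over $x\in\mathcal F$ and centers $y=(y_1,\dots,y_k)\in(\mathbb R^m)^k$.

For this problem, the k-means algorithm alternates between two operations:

1. move each center to the centroid of its cluster;
2. replace $x$ by a feasible assignment of minimum cost for these centers, and stop if this brings no improvement.

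Liberti and Manca [7] approach side-constrained MSSC through Mathematical Programming (MP), so that one method serves for all constraints, and they identify efficiency as the price of this generality. The algorithm above is equally general as regards assignment constraints. The objective of operation 2 is linear in the assignment variables, so linear side constraints turn it into a Mixed-Integer Linear Program (MILP). The question is how many MILPs must be solved.

Without side constraints, the number of iterations is exponential in the worst case [14], but polynomial in expectation after a Gaussian perturbation of the data [1]. In this paper we find out how much of the latter guarantee survives when $\mathcal F$ is arbitrary.

Suppose that points in the unit ball are perturbed with standard deviation $\sigma\le1$, and let $N=nm/\sigma$. The set $\mathcal F$ is fixed beforehand, and we count iterations from the worst starting assignment. Our contributions are:

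- an upper bound of $N^{C}\exp(C\sqrt{k\log k\log N})$ on the expected number of iterations, with $C$ an absolute constant, for every $\mathcal F$ and every dimension (Theorem 3.10);
- the same type of bound for Gaussian random projections of unperturbed, linearly independent points, with the least singular value of $P$ in place of $\sigma$ (Corollary 3.11);
- a lower bound of $\exp(c\sqrt{k\log k\log n})$ for $k\log k\ge\log n$ and $k,m\le n^{1/60}$, with constraints given by a MILP of polynomial size, which holds even for $m=1$ and $\sigma=1$ (Theorem 4.5).

In the range of the lower bound, and for polynomially bounded $1/\sigma$, the two exponents agree up to a constant factor. For instance, if $k$ is a small fixed power of $n$, the answer is $n^{\Theta(\sqrt k)}$.

Sect. 2 defines the model and reviews earlier work. Sect. 3 proves the upper bound, and Sect. 4 the lower bound.

## 2 Preliminary notions

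We first fix the notation. We then discuss side constraints, smoothed analysis, and the obstacles to combining them.

### 2.1 Runs and their length

Throughout, $2\le k\le n$, assignments are surjective, and logarithms are natural. We write $s_j(x)$ for the size of cluster $j$, $\mu_P(x)$ for the $k$-tuple of centroids, and $f_P(x)=c_P(x,\mu_P(x))$. We have the usual identity

$$c_P(x,y)=f_P(x)+\sum_{j\le k}s_j(x)\,\|y_j-\mu_P(x)_j\|^2. \tag{2}$$

For a tuple of vectors, such as $P$ or $y$, the symbol $|\cdot|$ denotes the largest Euclidean norm of a member. Thus $|\mu_P(x)-\mu_Q(x)|\le|P-Q|$.

A *run* of length $\ell$ is a sequence $x^0,\dots,x^\ell$ in $\mathcal F$ in which, for each $t\ge1$, $x^{t}$ minimizes $c_P(\cdot,\mu_P(x^{t-1}))$ over $\mathcal F$ and has strictly smaller cost than $x^{t-1}$ at those centers. By Eq. (2),

$$f_P(x^{t-1})-f_P(x^t)>|\mu_P(x^t)-\mu_P(x^{t-1})|^2. \tag{3}$$

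Let $\mathsf{iter}(P,\mathcal F)$ be the largest length of a run. Assignments never repeat, so $\mathsf{iter}(P,\mathcal F)\le k^n$.

### 2.2 Side constraints

Exact assignment steps were used by Bradley, Bennett and Demiriz [5] for cardinality constraints, and by Baumann [3] for must-link and cannot-link constraints. Our definition covers both. It does not cover greedy assignment steps, as in [15]. The framework of [7] also allows constraints on the positions of the centers, which we do not treat.

### 2.3 Smoothed analysis

Smoothed analysis was introduced by Spielman and Teng [13]. We call $P$ a *$\sigma$-perturbation* of $\bar P$ if $|\bar P|\le1$, $0<\sigma\le1$, and $P=\bar P+\sigma G$, where $G$ has independent standard normal entries. We always put $N=nm/\sigma$.

For unconstrained k-means, Arthur and Vassilvitskii [2] proved a bound polynomial in $n^k$ and $1/\sigma$. Manthey and Röglin [10] replaced $n^k$ by $n^{\sqrt k}$, and Arthur, Manthey and Röglin [1] obtained a polynomial bound. The related Hartigan-Wong method is analyzed in [9]. Like these works, we show that the objective cannot decrease very slowly for long.

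We use two standard facts. A standard normal vector $g\in\mathbb R^m$ satisfies $\mathsf{Prob}(\|g\|>\sqrt m+t)\le e^{-t^2/2}$. A normal vector with covariance $\tau^2I_m$ lies in a given ball of radius $\beta$ with probability at most $(\beta/\tau)^m$.

#### 2.3.1 Applicability of the existing analyses

The analyses in [1,2,10] rely on clusters being separated by hyperplanes. Side constraints destroy this property. Clusters may interleave, centroids may almost coincide, and many points may move together while their effects almost cancel.

Our substitute is the isolation principle of Mulmuley, Vazirani and Vazirani [11], which Beier and Vöcking [4] developed for perturbed linear objectives over arbitrary feasible sets. Higher-order versions appear in the work of Röglin and Teng [12], and Lemma 3.3 below is a variant of this idea. The principle concerns a fixed linear objective, whereas our centers depend on the perturbation. Most of Sect. 3 is devoted to overcoming that dependence.

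## 3 The upper bound

We reveal the perturbation in four layers of decreasing size. The first confines all runs to $N^{O(km)}$ candidate assignments. The second ensures that few centroids of any candidate are close to one another. The third bounds the number of nearly stationary candidates with almost the same centroids. This bound depends on $m$, and the fourth layer removes the dependence.

### 3.1 Comparing costs

For data $Q=(q_1,\dots,q_n)$, centers $y$ and assignments $x,x'$, define

$$\Delta_Q(x,x';y)=c_Q(x',y)-c_Q(x,y)=\sum_{i\le n}\langle y_{x'(i)}-y_{x(i)},\;y_{x'(i)}+y_{x(i)}-2q_i\rangle. \tag{4}$$

Centers may be extremely close, so we measure such differences relative to

$$\rho_y(x,x')=\max_{i\le n}\|y_{x(i)}-y_{x'(i)}\|.$$

For $J\subseteq[k]$, let $\mathcal Y_J$ be the set of tuples $(y_j)_{j\in J}$ with $|y|\le9N$ and all pairwise distances at least $\lambda=N^{-2n-3}$. Write $\mathcal Y=\mathcal Y_{[k]}$.

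**Lemma 3.1** *There is an absolute integer constant $c_1\ge1$ such that, for $0<\gamma\le1$, the set $\mathcal Y_J$ can be partitioned into at most $(N/\gamma)^{c_1|J|m}$ sets, called $\gamma$-cells, with the following property. If $y,y'$ lie in the same cell, then for all $j,l\in J$,*

$$\|y_j-y'_j\|\le\gamma,\qquad \|(y_j-y_l)-(y'_j-y'_l)\|\le\gamma\|y_j-y_l\|.$$

*Proof* The case $J=\emptyset$ is trivial. Otherwise, record the following data about $y$:

- a minimum spanning tree of its members;
- the cube containing its first member, in a grid of cubes of diameter $\gamma/2$;
- for each edge vector $e$ of the tree, the integer $a$ with $2^a\le\|e\|<2^{a+1}$, and the cube containing $e$ in a grid of cubes of diameter $2^a\gamma/(36kN)$.

There are at most $k^{|J|}$ trees, $O(n\log N)$ values for each $a$, and $(N/\gamma)^{O(m)}$ choices for each cube. Let a cell consist of all tuples with the same record.

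The tree path from $j$ to $l$ has fewer than $k$ edges. By minimality of the tree, none is longer than $\|y_j-y_l\|$. The second norm in the statement is therefore at most $\gamma\|y_j-y_l\|/(36N)$. This is at most $\gamma/2$, which also gives the first inequality. □

**Lemma 3.2** *Fix $x,x'$ and omit them from the notation.*

*(a) $|\Delta_Q(y)-\Delta_{Q'}(y)|\le2n|Q-Q'|\,\rho_y$.*

*(b) Suppose that $|Q|\le9N$, that $x(i),x'(i)\in J$ whenever $x(i)\ne x'(i)$, and that the restrictions of $y,y'$ to $J$ lie in one $\gamma$-cell. Then $|\Delta_Q(y)-\Delta_Q(y')|\le38nN\gamma\,\rho_y$.*

*(c) If $y$ and $y'$ are both within distance $\alpha$ of both $\mu_Q(x)$ and $\mu_Q(x')$, then $|\Delta_Q(y)-\Delta_Q(y')|\le4n\alpha|y-y'|$.*

*Proof* Part (a) is immediate from Eq. (4). For (b), write a summand with $x(i)\neq x'(i)$ as $\langle u,v\rangle$ at $y$ and as $\langle u',v'\rangle$ at $y'$. The difference is $\langle u-u',v'\rangle+\langle u,v-v'\rangle$, whose absolute value is at most $(36N\gamma+2\gamma)\|u\|$. For (c), Eq. (2) gives $|c_Q(x,y)-c_Q(x,y')|\le2n\alpha|y-y'|$, and likewise for $x'$. □

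### 3.2 Isolation

**Lemma 3.3** *Let $Q$ have independent normal columns with arbitrary means and covariance $\tau^2I_m$. Fix centers $y$ and distinct indices $i_1,\dots,i_t$. For each $a\le t$, fix labels $j_a,l_a$ with $y_{j_a}\ne y_{l_a}$, and nonempty sets of assignments $A_a,B_a$ such that:*

- *all members of $A_a\cup B_a$ agree at $i_1,\dots,i_{a-1}$;*
- *at $i_a$, the members of $A_a$ have label $j_a$ and those of $B_a$ have label $l_a$.*

*Then the probability that*

$$\forall a\le t\qquad \Big|\min_{A_a}c_Q(\cdot,y)-\min_{B_a}c_Q(\cdot,y)\Big|\le\delta\|y_{j_a}-y_{l_a}\| \tag{5}$$

*is at most $(\delta/\tau)^t$.*

*Proof* In the $a$-th difference, the terms for $i_1,\dots,i_{a-1}$ cancel, and the term for $i_a$ can be taken out of each minimum. So the difference equals $2\langle q_{i_a},y_{l_a}-y_{j_a}\rangle$ plus a function of the columns outside $\{i_1,\dots,i_a\}$. Given all columns but $q_{i_a}$, the $a$-th inequality thus has probability at most $\delta/\tau$, and the later inequalities do not involve $q_{i_a}$. Integrate over $q_{i_1},q_{i_2},\dots$ in this order. □

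### 3.3 Splitting the perturbation

Set

$$K=(2N)^{10},\quad L=\Big\lceil\sqrt{k\log k/\log N}\,\Big\rceil,\quad \varepsilon=K^{-L},\quad h=\lceil5c_1k/L\rceil,\quad r=(20c_1+1)hm.$$

We absorb polynomial factors using $K\le1/\varepsilon$. The definition of $h$ and the inequality $k\log k\le L^2\log N$ give

$$K^{5c_1km}\le\varepsilon^{-hm},\qquad k^h\le\varepsilon^{-(5c_1+1)}. \tag{6}$$

Let $\tau_1=1/K$, $\tau_2=\varepsilon^6$, $\tau_3=\varepsilon^{10}$ and $\zeta=\varepsilon^9$. Define $\tau_0\ge\sigma/2$ by $\tau_0^2+\dots+\tau_3^2=\sigma^2$. With independent standard normal matrices $G_0,\dots,G_3$, put

$$P_a=\bar P+\tau_0G_0+\dots+\tau_aG_a .$$

We may take $P=P_3$.

Let $\mathcal B$ be the event that $|G_a|\le4N$ for all $a$, and that the centroids $\mu_P(x)_j$ of every assignment $x$ are pairwise at least $\lambda$ apart. The first condition fails with probability at most $4ne^{-9n^2/2}\le k^{-n}$. A difference of two centroids has variance at least $\sigma^2/n$ in each coordinate, so the second fails with probability at most $k^{n+2}\lambda N\le k^{-n}$. On $\mathcal B$ we have

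$$|P|\le9N,\quad |P-P_0|\le8N/K,\quad |P_2-P_1|\le4N\tau_2,\quad |P-P_2|\le\zeta, \tag{7}$$

and $\mu_P(x)\in\mathcal Y$ for all $x$.

#### 3.3.1 Candidate assignments

Choose one representative in each $(1/K)$-cell of $\mathcal Y$, and let $\delta_0=54nN/K$. Call $x\in\mathcal F$ a *candidate* if, for some representative $\hat y$,

$$\forall x'\in\mathcal F\qquad \Delta_{P_0}(x,x';\hat y)\ge-\delta_0\,\rho_{\hat y}(x,x'). \tag{8}$$

The set $\mathcal N$ of candidates depends only on $G_0$.

**Lemma 3.4** *On $\mathcal B$, every member of a run other than $x^0$ is a candidate. Moreover, $\mathbb E|\mathcal N|^2\le\varepsilon^{-hm}$.*

*Proof* On $\mathcal B$, such a member minimizes $c_P(\cdot,y)$ over $\mathcal F$ for some $y\in\mathcal Y$. Replace $y$ by its representative using Lemma 3.2(b), and then $P$ by $P_0$ using Lemma 3.2(a) and Eq. (7). This gives Eq. (8).

Now fix $\hat y$. Consider a sequence of triples $(i_a,j_a,l_a)_{a\le t}$ with distinct $i_a$ and with $j_a\ne l_a$. Let $\mathcal F_a$ consist of the feasible assignments having label $j_b$ at $i_b$ for all $b<a$. Let $A_a$ and $B_a$ be its subsets with labels $j_a$ and $l_a$ at $i_a$. Call the sequence *tied* if these sets are nonempty and Eq. (5) holds for $P_0,\hat y,\delta_0$. If $t^*$ is the largest length of a tied sequence, Lemma 3.3 gives

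$$\mathsf{Prob}(t^*\ge t)\le(nk^2\delta_0/\tau_0)^t .$$

Let $x$ satisfy Eq. (8). We build a sequence for which $x\in\mathcal F_a$ at every stage. At stage $a$, let $x^*$ be the lexicographically first minimizer of $c_{P_0}(\cdot,\hat y)$ over $\mathcal F_a$. If $x=x^*$, stop. Otherwise choose $i_a$ attaining $\rho_{\hat y}(x,x^*)$, and set $j_a=x(i_a)$ and $l_a=x^*(i_a)$.

The minimum over $B_a$ is the cost of $x^*$, and the minimum over $A_a$ lies between the costs of $x^*$ and $x$. By Eq. (8), the sequence is tied. The stopping rule shows that the pairs $(i_a,j_a)$ determine $x$. Thus at most $(2nk)^{t^*}$ assignments satisfy Eq. (8) for this $\hat y$, and

$$\mathbb E(2nk)^{2t^*}\le\sum_{t\ge0}(4n^3k^4\delta_0/\tau_0)^t\le\sum_{t\ge0}(432N^9/K)^t\le2.$$

There are at most $K^{2c_1km}$ representatives. Hence $\mathbb E|\mathcal N|^2\le2K^{4c_1km}$, and Eq. (6) applies. □

#### 3.3.2 Close centroids

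For a candidate $x$, join two labels if their centroids in $\mu_{P_1}(x)$ are at distance at most $\varepsilon^3$. Let $J(x)$ be the set of non-isolated labels. Call $x$ *crowded* if $|J(x)|\ge2h$.

**Lemma 3.5** *Given $G_0$, each candidate is crowded with probability at most $\varepsilon^{hm}$.*

*Proof* The graph of a crowded candidate contains a forest with $h$ edges. Given $G_0$, the centroids are independent spherical normal vectors with standard deviation at least $\tau_1/\sqrt n$. Expose them outwards from the roots of a fixed forest. All its edges are present with probability at most $(\varepsilon^3K\sqrt n)^{hm}$. There are at most $k^{2h}$ forests, and $k^2K\sqrt n\le\varepsilon^{-2}$. □

#### 3.3.3 Nearly stationary assignments

A candidate $x$ is *steady* if it has a *witness*. This is a pair $(Q,y)$ such that $x$ minimizes $c_Q(\cdot,y)$ over $\mathcal F$ and

$$|Q|\le9N,\qquad |Q-P_2|\le\zeta,\qquad y\in\mathcal Y,\qquad |y-\mu_Q(x)|\le\zeta .$$

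Two steady candidates $x,x'$ are *neighbors* if $|\mu_{P_2}(x)-\mu_{P_2}(x')|\le6\zeta$. These notions do not depend on $G_3$.

**Lemma 3.6** *If $(Q,y)$ is a witness for $x$ and $x'$ is a neighbor of $x$, then $\Delta_Q(x,x';y)\le\varepsilon^8\rho_y(x,x')$.*

*Proof* Let $(Q',y')$ be a witness for $x'$, and put $\rho=\rho_y(x,x')$. The tuples $y$, $y'$ and the centroid tuples of $x,x'$ under $Q,Q'$ are all within $10\zeta$ of each other.

Suppose that $\rho\ge\zeta$. Since $\Delta_{Q'}(x,x';y')\le0$, Lemma 3.2(a) and (c) give

$$\Delta_Q(x,x';y)\le4n\zeta\rho+400n\zeta^2\le404n\zeta\rho.$$

Suppose that $\rho<\zeta$. Consider the graph on $[k]$ with edges $\{x(i),x'(i)\}$. Obtain $y^\circ$ by moving all centers in each component to one of them. Then $|y-y^\circ|\le k\rho$ and $\Delta_Q(x,x';y^\circ)=0$. Lemma 3.2(c) gives $\Delta_Q(x,x';y)\le4n(10+k)k\zeta\rho$.

Both bounds are at most $K\zeta\rho\le\varepsilon^8\rho$. □

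Call a steady candidate $x$ *tangled* if there are a witness $(Q,y)$, neighbors $x_1,\dots,x_r$ and distinct indices $i_1,\dots,i_r$ such that each $x_a$ agrees with $x$ at $i_1,\dots,i_{a-1}$, differs from $x$ at $i_a$, and satisfies

$$\rho_y(x,x_a)\le2\|y_{x(i_a)}-y_{x_a(i_a)}\|. \tag{9}$$

**Lemma 3.7** *If no candidate is tangled, every set $X$ of pairwise neighbors has at most $k^{3r}$ elements.*

*Proof* We encode each $x\in X$, using a witness $(Q,y)$ for it. Start with $X_1=X$, and repeat the following while $X_a\ne\{x\}$. Among the pairs of distinct labels that two members of $X_a$ take at a common index, choose $(j,l)$ maximizing $\|y_j-y_l\|$. Let $i_a$ be the first index at which both labels occur in $X_a$. Record $(j,l,x(i_a))$, and let $X_{a+1}$ consist of the members of $X_a$ that agree with $x$ at $i_a$.

One of $y_j,y_l$ is at distance at least $\|y_j-y_l\|/2$ from $y_{x(i_a)}$. Choose $x_a\in X_a$ having that label at $i_a$. By maximality, $\rho_y(x,x_a)\le\|y_j-y_l\|$, so Eq. (9) holds. As $x$ is not tangled, fewer than $r$ triples are recorded.

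From $X$ and the triples one recovers $i_1,X_2,i_2,\dots$ in turn, and finally $x$. Hence $|X|\le\sum_{a<r}k^{3a}\le k^{3r}$. □

To show that tangling is unlikely, we must replace the witness centers by centers that do not depend on $G_2$. A fine grid for all $k$ centers would be too large, so we use one only for the few labels in $J(x)$. For the other labels the old centroids suffice, because Lemma 3.2(c) makes the resulting error quadratic.

**Lemma 3.8** *Given $G_0,G_1$, let $x$ be a candidate that is not crowded. The probability that $\mathcal B$ holds and $x$ is tangled is at most $\varepsilon^{hm}$.*

*Proof* Put $J=J(x)$ and $u=\mu_{P_1}(x)$, and let

$$\mathcal G=\{x'\in\mathcal F:\ |\mu_{P_1}(x')-u|\le11N\tau_2\}.$$

Fix a representative in each $\zeta$-cell of $\mathcal Y_J$. Suppose that $\mathcal B$ holds and that $x$ is tangled, with $Q,y,x_a,i_a$ as in the definition. By Eq. (7), every $x_a$ belongs to $\mathcal G$. Define $\hat y$ to equal $u$ outside $J$, and to equal the representative of the cell of $(y_j)_{j\in J}$ on $J$.

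We first compare $y$ with $\hat y$. We have $|Q-P_1|\le5N\tau_2$, $|y-u|\le6N\tau_2$ and $|y-\hat y|\le6N\tau_2$. If $j\ne l$ are not both in $J$, then $\|u_j-u_l\|>\varepsilon^3$, so $\|y_j-y_l\|\ge\varepsilon^3/2$. It follows that $\|y_j-y_l\|$ and $\|\hat y_j-\hat y_l\|$ agree within a factor of 2. For $j,l\in J$ the same holds by Lemma 3.1.

Next we claim that

$$\forall x'\in\mathcal G\qquad|\Delta_{P_2}(x,x';\hat y)-\Delta_Q(x,x';y)|\le2\varepsilon^8\rho_y(x,x'). \tag{10}$$

Replacing $Q$ by $P_2$ at $\hat y$ contributes at most $4n\zeta\rho_y\le\varepsilon^8\rho_y$, by Lemma 3.2(a). It remains to replace $y$ by $\hat y$ at $Q$. If all changes of label between $x$ and $x'$ stay within $J$, Lemma 3.2(b) bounds this error by $\varepsilon^8\rho_y$. Otherwise $\rho_y\ge\varepsilon^3/2$. In that case Lemma 3.2(c) applies with $\alpha=28N\tau_2$ and bounds the error by

$$672nN^2\tau_2^2\le K\varepsilon^{12}/2\le\varepsilon^8\rho_y .$$

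This proves Eq. (10).

Let $l_a=x_a(i_a)$ and $d_a=\|\hat y_{x(i_a)}-\hat y_{l_a}\|>0$. Put $A_a=\{x\}$. Let $B_a$ consist of those $x'\in\mathcal G$ that agree with $x$ at $i_1,\dots,i_{a-1}$, have label $l_a$ at $i_a$, and satisfy $\rho_{\hat y}(x,x')\le8d_a$. By Eq. (9), $\rho_y(x,x_a)\le4d_a$, so $x_a\in B_a$.

Optimality of $x$ for $(Q,y)$ and Eq. (10) give $\Delta_{P_2}(x,x';\hat y)\ge-32\varepsilon^8d_a$ for every $x'\in B_a$. Lemma 3.6 and Eq. (10) give $\Delta_{P_2}(x,x_a;\hat y)\le12\varepsilon^8d_a$. Therefore Eq. (5) holds for $P_2$ and $\hat y$ with $\delta=32\varepsilon^8$.

Once the cell and the pairs $(i_a,l_a)$ are specified, $\hat y$ and the sets $A_a,B_a$ do not depend on $G_2$. There are at most $(N/\zeta)^{2c_1hm}\le\varepsilon^{-20c_1hm}$ cells. By Lemma 3.3 and a union bound, the probability is at most

$$\varepsilon^{-20c_1hm}\,(32nk\,\varepsilon^2)^r\le\varepsilon^{r-20c_1hm}=\varepsilon^{hm}.\qquad\square$$

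#### 3.3.4 Removing the dependence on the dimension

For a steady candidate $x$, let $X(x)$ be the set of steady $x'$ with $|\mu_{P_2}(x')-\mu_{P_2}(x)|\le3\zeta$. Its members are pairwise neighbors. Put

$$\eta=\varepsilon\tau_3\,n^{-2}k^{-(3r+1)/m},\qquad M=(3k)^h,\qquad W(x)=\{x'\in X(x):|\mu_P(x')-\mu_P(x)|\le\eta\}.$$

Since $r/m=O(h)$, Eq. (6) shows that both $M$ and $1/\eta$ are at most $\varepsilon^{-O(1)}$.

**Lemma 3.9** *Given $G_0,G_1,G_2$, let $x$ be steady with $|X(x)|\le k^{3r}$. Then $\mathsf{Prob}(|W(x)|>M)\le\varepsilon^{hm}$.*

*Proof* Let $\chi_j(x')\in\{0,1\}^n$ be the indicator of cluster $j$ in $x'$, and set

$$v_j(x')=\frac{\chi_j(x')}{s_j(x')}-\frac{\chi_j(x)}{s_j(x)} .$$

Viewing $P$ as a matrix, $Pv_j(x')$ is the displacement of centroid $j$. Let $V$ be the span of the vectors $v_j(x')$ with $j\le k$ and $x'\in W(x)$.

Fix $h$ linearly independent vectors of the form $v_j(x')$ with $x'\in X(x)$. Each becomes integral after multiplication by a positive integer at most $n^2$, so their Gram determinant is at least $n^{-4h}$. The joint density of their images under $P$ is thus at most $(n^2/(\sqrt{2\pi}\,\tau_3))^{hm}$. All the images have norm at most $\eta$ with probability at most $(n^2\eta/\tau_3)^{hm}$. Hence

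$$\mathsf{Prob}(\dim V\ge h)\le k^{(3r+1)h}(n^2\eta/\tau_3)^{hm}=\varepsilon^{hm}.$$

Suppose that $w=\dim V<h$. Choose a set $I$ of $w$ coordinates such that restriction to $I$ is injective on $V$. For $x'\in W(x)$ there are at most $k^w$ possible restrictions to $I$; fix one.

If label $j$ does not occur on $I$, then $v_j(x')$ is determined, and so is cluster $j$. If it does occur, the only unknown in the restriction of $v_j(x')$ is the scalar $1/s_j(x')$. Then $\chi_j(x')$ lies in a fixed linear space of dimension at most 2, and such a space contains at most three nonzero binary vectors. At most $w$ labels occur on $I$, so $|W(x)|\le(3k)^w\le M$. □

### 3.4 The number of iterations

We can now combine the four layers.

**Theorem 3.10** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ be any fixed nonempty set of surjective assignments, let $P$ be a $\sigma$-perturbation of points in the unit ball of $\mathbb R^m$, and let $N=nm/\sigma$. Then*

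$$\mathbb E\,\mathsf{iter}(P,\mathcal F)\le N^C\exp\Big(C\sqrt{k\log k\,\log N}\Big). \tag{11}$$

*Proof* The complement of $\mathcal B$ contributes at most $2k^{-n}k^n=2$ to the expectation.

Let $\mathcal E$ be the event that $\mathcal B$ holds and $|W(x)|>M$ for some steady $x$. By Lemma 3.7, on $\mathcal E$ some candidate suffers one of the events in Lemmata 3.5, 3.8 and 3.9. Thus $\mathsf{Prob}(\mathcal E\mid G_0)\le3|\mathcal N|\varepsilon^{hm}$. On $\mathcal B$, runs have length at most $|\mathcal N|$. By Lemma 3.4, $\mathcal E$ contributes at most $3\varepsilon^{hm}\,\mathbb E|\mathcal N|^2\le3$.

Assume now that $\mathcal B$ holds and $\mathcal E$ does not. Call step $t\ge1$ of a run *short* if $|\mu_P(x^t)-\mu_P(x^{t-1})|\le\eta/M$. In that case $x^t$ is steady, with witness $(P,\mu_P(x^{t-1}))$.

Suppose that steps $t,\dots,t+M$ are all short. The centroids of $x^t,\dots,x^{t+M}$ are then within $\eta$ of those of $x^t$ under $P$, and within $\eta+2\zeta\le3\zeta$ under $P_2$. So these $M+1$ distinct assignments belong to $W(x^t)$, a contradiction.

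By Eq. (3), any $M+1$ consecutive steps therefore decrease $f_P$ by at least $\eta^2/M^2$. Since $0\le f_P\le81nN^2$, every run has length at most

$$(M+1)\big(81nN^2M^2/\eta^2+1\big)\le\varepsilon^{-O(1)}.$$

Finally, $\log(1/\varepsilon)=L\log K\le20\log N+20\sqrt{k\log k\log N}$. □

### 3.5 Randomly projected instances

Random projections are used in [7] to make formulations smaller. They can also supply the randomness that Theorem 3.10 needs.

**Corollary 3.11** *Fix $\mathcal F$ and $P$, with $|P|\le1$ and $P^\top P\succeq s^2I_n$ for some $s>0$. Let $T$ be a $d\times m$ matrix of independent centered normal entries of variance $1/d$. Then $\mathbb E\,\mathsf{iter}(TP,\mathcal F)$ is at most the right-hand side of Eq. (11) with $N=4n^2d^{3/2}/s$, plus one.*

*Proof* The rows of $TP$ are independent with covariance $P^\top P/d$. So $TP$ is distributed as $\bar Q+(s/\sqrt d)G$, where $\bar Q$ is independent of $G$ and has independent centered normal rows with covariance $(P^\top P-s^2I_n)/d$. We have $|\bar Q|\le4n$ except with probability at most $k^{-n}$. Condition on such a $\bar Q$, divide the data by $4n$, and apply Theorem 3.10. □

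Up to scaling, the hypothesis on $P$ can always be met by appending the rows of $sI_n$. This is an exact reformulation, since it adds $s^2(n-k)$ to every $f_P(x)$. By [8, Thm. 1.3], for $\epsilon,\delta\in(0,1/4)$ a dimension $d=O(\epsilon^{-2}\log(k/(\epsilon\delta)))$ then preserves the cost of all assignments in the reformulated instance within a factor $1+\epsilon$, with probability at least $1-\delta$.

## 4 A matching lower bound

Worst-case constructions such as [14] use a counter whose parts have exponentially different scales. A perturbation erases these scales, but they can be rebuilt from subset sums of the perturbed points. The right subsets are unknown when $\mathcal F$ is fixed. We therefore let the starting assignment store their description in clusters that never change.

These clusters hold about $k\log n$ bits per coordinate. A counter of length $r^{\Omega(r)}$ will require $O(r^2\log r)$ bits per coordinate. Equating the two quantities gives the exponent in Eq. (11). Parameters in this section are independent of those in Sect. 3.

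### 4.1 A counter made of cluster sizes

Let $q$ be a large integer, $H=q^3$ and $S=H^4$. For $a\in[3q]$, put $d_a=2a$ if $a\equiv2\pmod3$, and $d_a=2a-1$ otherwise. Define the integers

$$u_a=H^4+H^2\sum_{b<a}d_b,\qquad v_a=\begin{cases}a\,u_a/H&\text{if }3\nmid a,\\ v_{a-1}+H^3+(a-1)^2H&\text{if }3\mid a.\end{cases}$$

Then $u_a=H^4+O(q^2H^2)$ and $v_a=aH^3+O(q^3H)$. We represent the value $a$ by two cluster sizes, $z_{a,1}=u_a+v_a$ and $z_{a,2}=u_a-v_a$, both in $[0.9S,1.1S]$. If two clusters have fixed sums of norm 1, the variable part of the cost of sizes $a$ at the centroids of sizes $b$ is

$$\varphi(b,a)=\frac{z_{a,1}}{z_{b,1}^2}+\frac{z_{a,2}}{z_{b,2}^2}.$$

**Lemma 4.1** *For $b<3q$, the minimizers of $\varphi(b,\cdot)$ are $b$ and $b+1$ if $b\equiv2\pmod3$, and only $b+1$ otherwise. Moreover, $0<\varphi<1$, and distinct values of $\varphi(b,\cdot)$ differ by at least $1/(2S^4)$.*

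*Proof* Since $v_{a+1}>v_a$, expanding shows that $\varphi(b,a+1)-\varphi(b,a)$ has the sign of

$$H\Big(\frac{u_{a+1}-u_a}{v_{a+1}-v_a}-\frac{2u_bv_b}{u_b^2+v_b^2}\Big)=d_a-2b+O(q^4/H^2).$$

This is negative for $a<b$ and positive for $a>b$. For $a=b\not\equiv2$ it is negative. For $a=b\equiv2$ it is exactly zero, since both fractions equal $2bH/(H^2+b^2)$. Finally, the values of $\varphi(b,\cdot)$ are positive, of order $1/S$, and have the common denominator $z_{b,1}^2z_{b,2}^2\le2S^4$. □

The exact ties allow a less significant position to decide when a more significant one advances. Define lists $\Lambda_\ell$ of distinct elements of $[3q]^\ell$ as follows. Let $\Lambda_1=(3,4,5)$. If $\Lambda_{\ell-1}=(\omega^0,\dots,\omega^p)$, let $\Lambda_\ell$ be the concatenation, over $b=1,4,\dots,3q-2$, of the lists

$$(\omega^0,b),\ (\omega^1,b+1),\ \dots,\ (\omega^{p-1},b+1),\ (\omega^p,b+2).$$

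Thus $|\Lambda_\ell|=3q^{\ell-1}$. With $B=6S^4$, set $\Phi_\ell(\omega,\omega')=\sum_{i\le\ell}B^i\varphi(\omega_i,\omega'_i)$.

**Lemma 4.2** *If $\omega$ is not the last element of $\Lambda_\ell$, its successor minimizes $\Phi_\ell(\omega,\cdot)$ over $\Lambda_\ell$, and every other element has a value larger by at least 1.*

*Proof* For $\ell=1$ this follows from Lemma 4.1. For $\ell>1$, write $\omega=(\omega^i,b)$. A last entry that does not minimize $\varphi(b,\cdot)$ adds at least $3B^{\ell-1}$, whereas the other terms total less than $2B^{\ell-1}$. So we need only compare elements whose last entry is a minimizer.

If $b\equiv1$, then $i=0$ and these elements have the prefixes $\omega^1,\dots,\omega^{p-1}$. If $b\equiv2$, then $1\le i<p$ and they have the prefixes $\omega^1,\dots,\omega^p$, each once. In both cases the induction hypothesis selects $\omega^{i+1}$. If $b\equiv0$, the only such element is $(\omega^0,b+1)$. □

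### 4.2 The instance

Assume that $n$ is large, $k\log k\ge\log n$, and $k,m\le n^{1/60}$. Choose a prime $Q\in[n^{1/15}/2,\,n^{1/15}]$. For a small absolute constant $c_0$, let $q$ be the largest integer with

$$S=q^{12}\le c_0\sqrt{k\log n/\log k}.$$

Then $S\le c_0k$, and $q\to\infty$ with $n$. Put

$$r=\lfloor S/10\rfloor,\qquad \delta=B^{-r}Q^{-6},\qquad t=9+\lceil r\log B/\log Q\rceil .$$

We write $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$.

*Packets.* There are $2r$ *anchor* packets of weight 1, indexed by $(\ell,i)\in[r]\times\{1,2\}$, and $2S$ *filler* packets of weights $1,\dots,2S$. For each packet of weight $w$, place at the origin $Q^2$ new groups of $w$ points, indexed by $\mathbb F_Q^2$. A polynomial $\pi$ over $\mathbb F_Q$ of degree less than $mt$ selects the $Q$ groups indexed by $(a,\pi(a))$. These $wQ$ points form the *content* of the packet.

*Registers.* A register stores $m$ digits from $\{0,\dots,Q-1\}$ in ten clusters, indexed by $(i,\pm)$ with $i\le5$. For each coordinate $j$ it has $10Q$ bundles of points at $e_j$ and $10Q$ bundles at $-e_j$. Each bundle has $Q^{12}$ points.

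To store a digit $a$ in coordinate $j$, take the lexicographically first nonnegative integers $b_1,\dots,b_5$ with $b_1=a$ and $\sum_ib_i^2=Q^2$. They exist by the four-square theorem. In a fixed order, give cluster $(i,\pm)$ exactly $Q\pm b_i$ of the bundles at $e_j$ and $Q\mp b_i$ of those at $-e_j$. Each packet has $t$ registers, which store the coefficients of its polynomial.

*Feasible assignments.* For each choice $\boldsymbol\pi$ of polynomials for all packets, and each $\omega\in\Lambda_r$, the set $\mathcal F$ contains one assignment $x(\boldsymbol\pi,\omega)$, defined as follows.

- The registers store $\boldsymbol\pi$.
- The *counter* cluster $(\ell,i)$ receives the content of anchor $(\ell,i)$ and of two fillers whose weights sum to $z_{\omega_\ell,i}-1$. Its size is thus $Qz_{\omega_\ell,i}$. The fillers are chosen greedily in a fixed order. This is possible because there are more than $0.4S\ge4r$ disjoint suitable pairs, and fewer than $4r$ fillers have been used before.
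- The contents of the unused fillers form one *reserve* cluster. The groups not selected by the polynomials form one further cluster.

This uses $O(St)=O(S+S^2\log S/\log n)$ clusters, which is less than $k$ if $c_0$ is small. There are at most $6S^2Q^2\le Q^3$ points in groups, and at most $2kmQ\le Q^2$ bundles. At least $k$ of the $n$ points therefore remain. Place them at the origin and distribute them among the remaining clusters in a fixed way, leaving none empty. This defines $\bar P$ and $\mathcal F$.

Membership in $\mathcal F$ can be tested in time polynomial in $n$. One reads off $\boldsymbol\pi$ and $\omega$, tests $\omega\in\Lambda_r$ by the recursive definition, and compares the assignment with $x(\boldsymbol\pi,\omega)$. Write this test as a Boolean circuit, with one auxiliary binary variable and a constant number of linear inequalities per gate. This gives a MILP description of $\mathcal F$ of polynomial size.

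### 4.3 A long run

Let $P$ be a $\sigma$-perturbation of $\bar P$. Give anchor $(\ell,i)$ the *target* $A_\ell=\sigma B^{(\ell-r)/2}e_1$, and give every filler the target $0$. The next lemma is a second moment argument of the kind used for random number partitioning in [6].

**Lemma 4.3** *With probability $1-O(n^{-1/30})$ there is a choice $\boldsymbol\pi$ for which the sum of the content of every packet is within $\sigma\delta$ of its target.*

*Proof* Fix a packet of weight $w$. Let $\xi_\pi$ be the sum of its content under $\pi$, divided by $\sigma\sqrt{wQ}$. This is a standard normal vector. It suffices that some $\xi_\pi$ lies in a given ball of radius $\delta/Q$ whose center has norm at most 1. Let $Z$ count the polynomials for which this happens. Each succeeds with probability at least $(\delta/Q^2)^m$, so

$$\mathbb EZ\ge(Q^t\delta/Q^2)^m\ge Q.$$

Distinct polynomials agree at fewer than $mt$ arguments. Hence $\xi_\pi$ and $\xi_{\pi'}$ have cross-covariance $\varrho I_m$ with $0\le\varrho\le mt/Q$. Note that $m^2t/Q=o(1)$. On pairs of vectors of norm at most 2, the ratio of their joint density to the product of the marginals is at most

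$$(1-\varrho^2)^{-m/2}\exp\big(4\varrho/(1-\varrho^2)\big)=1+O(mt/Q).$$

Chebyshev's inequality gives $\mathsf{Prob}(Z=0)\le1/\mathbb EZ+O(mt/Q)=O(mt/Q)$. There are at most $3S$ packets, so the total failure probability is $O(km/Q)=O(n^{-1/30})$. □

We compare assignments through the identity

$$c_P(x',y)-\sum_{i\le n}\|p_i\|^2=\sum_{j\le k}s_j(x')\big(\|y_j\|^2-2\langle\mu_P(x')_j,y_j\rangle\big). \tag{12}$$

**Lemma 4.4** *With probability $1-e^{-\Omega(Q^2)}$, any $x,x'\in\mathcal F$ that store different polynomials satisfy $c_P(x',\mu_P(x))>c_P(x,\mu_P(x))$.*

*Proof* First consider the unperturbed data. Each register cluster has $2mQ^{13}$ points, and the coordinates of its centroid have the form $\pm b_i/(mQ)$. Since $\sum_ib_i^2=Q^2$, the value $f_{\bar P}$ is constant on $\mathcal F$. Changing a digit moves some centroid by at least $1/(mQ)$. By Eq. (2), the difference between the two costs is at least $2Q^{11}/m\ge Q^{10}$.

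With the stated probability, every point in a group has norm at most $Q$, and the mean of every bundle moves by at most $Q^{-5}$. In Eq. (12), the terms of the register clusters then change by $O(Q^{14}Q^{-5})=O(Q^9)$ in total. The clusters made of groups contribute $O(Q^5)$. The remaining clusters contribute equally to both costs. So the difference stays positive. □

**Theorem 4.5** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $k\log k\ge\log n$ and $k,m\le n^{1/60}$. Then there are $n$ points $\bar P$ in the unit ball of $\mathbb R^m$, and a set $\mathcal F$ with a MILP description of polynomial size, such that for every $\sigma\in(0,1]$ a $\sigma$-perturbation $P$ of $\bar P$ satisfies*

$$\mathsf{iter}(P,\mathcal F)\ge\exp\Big(c\sqrt{k\log k\,\log n}\Big)$$

*with probability $1-O(n^{-1/30})$.*

*Proof* Assume the conclusions of Lemmata 4.3 and 4.4, and take $\boldsymbol\pi$ from the former. Let $x=x(\boldsymbol\pi,\omega)$, where $\omega$ is not last in $\Lambda_r$, and let $y=\mu_P(x)$. By Lemma 4.4, every minimizer of $c_P(\cdot,y)$ over $\mathcal F$ has the form $x'=x(\boldsymbol\pi,\omega')$. Only the counter and reserve clusters depend on $\omega'$.

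Suppose first that all packets meet their targets exactly. The reserve cluster then has center 0 and contributes nothing to Eq. (12). Counter cluster $(\ell,i)$ has center $A_\ell/(Qz_{\omega_\ell,i})$, and in $x'$ it has sum $A_\ell$ and size $Qz_{\omega'_\ell,i}$. Up to a term independent of $\omega'$, Eq. (12) therefore equals

$$\sigma^2B^{-r}Q^{-1}\,\Phi_r(\omega,\omega').$$

By Lemma 4.2, the successor of $\omega$ is best, with a margin of at least $\sigma^2B^{-r}/Q$.

The actual centroids of these clusters, in both $x$ and $x'$, are within $3S\sigma\delta$ of the ideal ones, which have norm at most $\sigma$. The clusters have at most $Q^3$ points in total. So the error in Eq. (12) is $O(Q^3S\sigma^2\delta)$, which is at most $\sigma^2B^{-r}/Q^2$. The successor remains the unique minimizer.

Thus the assignments $x(\boldsymbol\pi,\omega)$, in the order of $\Lambda_r$, form a run of length $3q^{r-1}-1$. We have $r=\Omega(\sqrt{k\log n/\log k})$. Since $S=\Omega(\sqrt k)$, we also have $\log q=\Omega(\log k)$. The result follows. □

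**Corollary 4.6** *Let $\mathcal S$ be the supremum of $\mathbb E\,\mathsf{iter}(P,\mathcal F)$ over all $\bar P$ and $\mathcal F$. Suppose that $k,m\le n^{1/60}$ and $n^{-O(1)}\le\sigma\le1$. As $n\to\infty$,*

$$\log\mathcal S=\Theta\Big(\sqrt{k\log k\,\log n}\Big)\qquad\text{whenever }k\log k\ge\log n,$$

*and $\mathcal S$ is polynomially bounded in $n$ if and only if $k=O(\log n/\log\log n)$.*

*Proof* Here $\log N=\Theta(\log n)$, so Theorems 3.10 and 4.5 give the first statement. They also show that $\mathcal S$ is polynomially bounded exactly when $k\log k=O(\log n)$. □

## 5 Conclusion

With an exact assignment step, k-means applies to any constraints on the assignment of points to nonempty clusters. We have shown that, on perturbed data, this generality costs at most a factor $\exp(O(\sqrt{k\log k\log N}))$ over a polynomial number of iterations. In the range of Corollary 4.6 the exponent is optimal up to a constant factor, already for constraints with a MILP description of polynomial size.

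Three limitations remain. We count iterations, and a single assignment step may be hard to solve. Our lower bound chooses the starting assignment after the perturbation, so a random start might do better. Finally, constraints on the centers, such as the ball constraints of [7], break the link between centers and centroids on which Lemma 3.2(c) relies. We leave their smoothed complexity open.
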